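# THE STOPPING TIME OF ASYNCHRONOUS GRADIENT ALGORITHMS FOR SINGLE SOURCE CONVEX NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

El Baz's asynchronous dual gradient algorithm starts from zero prices and stops when all but $\epsilon$ of the traffic reaches the destination. We ask when this happens. We consider one source, processors working at constant speeds, and bounded delays, and we obtain two-sided bounds on every network. For identical costs with finite curvature at zero, on a planar grid of bounded aspect ratio crossed from corner to corner and divided into blocks with short boundaries, we find the stopping time to within $o(n\ln n)$, where $n$ is the number of nodes. If the marginal cost at zero flow is positive, there is a cutoff. Nothing arrives during a time of order $n^{3/2}$, and the deficit then decays exponentially on the scale $n\ln n$. In that case balanced loads are not optimal, and the best such partition among identical processors has a limiting efficiency greater than one.

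**Key words.** network flow problems, asynchronous iterative methods, gradient methods, stopping time, cutoff, load balancing.

## 1. INTRODUCTION

The convergence of asynchronous methods for the dual of the strictly convex network flow problem has been established for relaxation with unbounded delays (see [4]), for bounded delays (see [15]), and for gradient algorithms (see [7]). Less is known about their running time. Linear rates are available for dual ascent under regularity assumptions (see [11]). For isotone mappings, asynchronous iterations can be compared with their synchronous counterparts (see [5]). For recent rate estimates in terms of the delays, reference is made to [8] and [16]. Such upper bounds do not determine a speedup, and they cannot decide which of two assignments of nodes to processors is faster. Asymptotically exact halting times are known for sequential methods on random least squares problems (see [13]). We know of no such result for a nonlinear asynchronous flow algorithm.

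Our question comes from the experiments of El Baz [7]. There, computations on grid-like networks are stopped by a test at the destination alone. In one family of experiments the processors hold alternately nine and six nodes. The synchronous gradient algorithm suffers from this imbalance, whereas the asynchronous one hardly does. *At what time is the destination's test passed, and is a balanced load really the best one?*

Consider a grid with $n$ nodes, and send traffic $B$ between opposite corners. Let $\lambda$ and $1/\sigma$ be the marginal cost and the curvature of the arc cost at $0+$. Let $1/\alpha$ be the stepsize, $h_i$ the time between two updates of node $i$, and $|i|$ the number of arcs from $i$ to the destination. Under the assumptions of Section 4.1, we prove that the test is passed at time

$$T_\epsilon=\frac{\alpha\lambda}{B}\sum_i h_i|i|+\frac{\alpha}{\pi\sigma}\Big(\sum_i h_i\Big)\ln n\,\ln\frac B\epsilon+o(n\ln n). \tag{1}$$

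If $\lambda>0$, the leading term does not depend on the tolerance. This is a cutoff, in the sense used for Markov chains (see [6]). Formula (1) also shows that the nodes near the source should be given to lightly loaded processors.

Several ingredients have known counterparts. Our conservation identity is a form of Little's law [10]. Prices grow as cones, like the continuum sandpiles of Aronsson, Evans, and Wu [2] and Prigozhin [14]. For quadratic costs and one processor, (1) is the classical exponential approximation of a random walk hitting time (see [1]). Test flows are built by the random path method (see [12]), and the best loads obey a square root rule similar to Kleinrock's [9]. The contribution of this paper is the stopping law of the nonlinear asynchronous iteration, together with its consequences for speedups.

Section 2 describes the problem and the algorithm. Section 3 treats general networks, and proves a cutoff on lattices with random costs in any dimension at least two. Formula (1) is proved in Section 4. Section 5 deals with load assignment, and Section 6 concludes.

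## 2. THE PROBLEM AND THE ASYNCHRONOUS ALGORITHM

Let $(N,A)$ be a directed graph with $n$ nodes and destination $d$. Each node $i\ne d$ has an input $b_i\ge0$, and $B>0$ is the total input. We minimize $\sum c_{ij}(f_{ij})$ over the flows that carry these inputs to $d$.

We keep the assumptions of [7, Section 2]. Each $c_{ij}$ is lower semicontinuous, strongly convex with modulus $1/\beta$, and minimal at $0$. Some feasible flow satisfies $c'_{ij-}(f_{ij})<+\infty$ and $c'_{ij+}(f_{ij})>-\infty$ on all arcs.

For a vector $w$ indexed by nodes we write $w_{ij}=w_i-w_j$. A price vector $p$ determines the flows

$$f_{ij}(p)=\nabla c^*_{ij}(p_{ij}),$$

where $c^*_{ij}$ is the conjugate of $c_{ij}$. The function $\nabla c^*_{ij}$ is nondecreasing, $\beta$-Lipschitz, and zero at zero.

The *excess* $e_i(p)$ of a node $i\neq d$ is $b_i$ plus its inflow minus its outflow. The *deficit* $r(p)$ is $B$ minus the net inflow of $d$. Thus $r=\sum_{i\ne d}e_i$. In terms of the dual functional $q$ of [7], $e_i=-\partial q/\partial p_i$ and $r=\partial q/\partial p_d$.

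The price $p_d$ is held at zero, and the gradient mapping is

$$F_i(p)=p_i+\frac1\alpha e_i(p),\qquad i\ne d,$$

where $\alpha$ is at least $\beta$ times the largest degree. We use three results of [7, Sections 2 and 3]:

- $F$ is isotone.
- There is a least nonnegative optimal price vector $p^*$ with $p^*_d=0$.
- Every totally asynchronous iteration of $F$ from zero converges to $p^*$.

We now introduce physical time. The set $N-\{d\}$ is partitioned into blocks, one for each processor. An arc between two different blocks is a *cut arc*. Every block has a positive period, and $h_i$ is the period of the block of $i$. Sums involving $h_i$ or $e_i$ omit $d$. Let $D$ be a bound on the periods and on the delays.

Prices are right continuous in time, and $p(t)=0$ for $t\le0$. At each positive multiple $t$ of $h_i$, we set $p_i(t)=F_i(x)$. Here $x_j=p_j(t-)$ if $j$ is in the block of $i$. Otherwise $x_j=p_j(\tau)$, where $\tau\in[t-D,t)$ may depend arbitrarily on $i$, $j$, and $t$. A single block of period one gives the ordinary gradient iteration.

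We write $e_i(t)$ and $r(t)$ for the values at $p(t)$. The stopping time of [7, Section 4.1] is

$$T_\epsilon=\inf\{t: r(t)\le\epsilon\},\qquad 0<\epsilon<B.$$

Two runs will be called *extreme*. The slow one always reads $p_j(t-D)$ from other blocks, and the fast one always reads $p_j(t-)$. The following comparison is of a standard kind (see [5]).

**LEMMA 2.1.** In an extreme run, $p(t)$ increases to $p^*$, all excesses are nonnegative, $r(t)$ decreases from $B$ to $0$, and no price jumps by more than $B/\alpha$. The deficit of any run lies between the deficits of the two extreme runs.

*Proof.* We have $F(0)\ge0$. By induction over the updates, the successive vectors read by a node are nondecreasing, and hence so are the prices.

If $x$ is the last vector read by $i$, then $p_i(t)=F_i(x)\le F_i(p(t))$. Before the first update, $p_i(t)=0\le F_i(p(t))$. Thus $e_i(t)\ge0$. The deficit is antitone in the prices, so it decreases. A jump of $p_i$ equals $e_i(x)/\alpha\le e_i(t-)/\alpha\le B/\alpha$.

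Finally, by induction, the vector read in an arbitrary run lies between those read in the slow and fast runs. Isotonicity gives the same ordering for the new prices.

Q.E.D.

Consequently, in all the proofs below it suffices to consider an extreme run. We define

$$E=DB+2\beta D\sum_{(i,j)\ \mathrm{cut}}(p_i^*+p_j^*).$$

**THEOREM 2.2.** In an extreme run, for all $S\subset N-\{d\}$ and $t\ge0$,

$$\Big|\int_0^t\sum_{i\in S}e_i(\tau)\,d\tau-\alpha\sum_{i\in S}h_ip_i(t)\Big|\le E. \tag{2}$$

*Proof.* Consider an update of $i$ at time $t'$ which reads $x$. It increases $\alpha h_ip_i$ by $h_ie_i(x)$.

For $\tau\in[t'-h_i,t')$, the vectors $x$ and $p(\tau)$ agree on the block of $i$. For $j$ in another block, both $x_j$ and $p_j(\tau)$ lie between $p_j(\tau-D)$ and $p_j(\tau+D)$. Hence

$$|e_i(\tau)-e_i(x)|\le\beta\sum_j\big(p_j(\tau+D)-p_j(\tau-D)\big),$$

with one term for each cut arc incident to $i$. The integral of the term of index $j$ over all $\tau$ is at most $2Dp_j^*$.

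We sum over the completed periods of all nodes of $S$. The uncompleted periods lie in $[t-D,t]$. They contribute at most $DB$, since the excesses are nonnegative and their sum is at most $B$.

Q.E.D.

## 3. THE STOPPING TIME ON GENERAL NETWORKS

From now on there is a single source $s$, with $b_s=B$. We compare two notions of distance from $s$.

Give the arc $(i,j)$ the length $c'_{ij+}(0)$ in the forward direction and $-c'_{ij-}(0)$ in the backward direction. These lengths lie in $[0,+\infty]$. Let $\rho_0(v)$ be the resulting distance from $s$ to $v$. It is the marginal cost in the empty network.

Let $\rho(v)$ be the infimum of $x_s-x_v$ over the vectors $x$ such that $f(x)$ carries an amount greater than $B$ from $s$ to $v$ and is conserved elsewhere. We put $\rho(s)=0$ and $\inf\emptyset=+\infty$. This is the marginal cost at load $B$. We define

$$M_-=\sum_ih_i\big(\rho_0(d)-\rho(i)\big)_+,\qquad M_+=\sum_ih_i\big(\rho(d)-\rho_0(i)\big)_+ .$$

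**THEOREM 3.1.** Let the assumptions of Section 2 hold, with one source and $\rho(d)<+\infty$. Then every run satisfies

$$\frac{\alpha M_--E}{B}\ \le\ T_\epsilon\ \le\ \frac{\alpha M_-}{B}+\frac{\alpha(M_+-M_-)+2E}{\epsilon}. \tag{3}$$

*Proof.* We first show that every iterate $p$ satisfies

$$p_s-p_v\le\rho(v),\qquad v\in N. \tag{4}$$

Let $x$ be as in the definition of $\rho(v)$, and suppose that $p_s-p_v>x_s-x_v$. The set $S=\{i:p_i-x_i\ge p_s-x_s\}$ contains $s$ but not $v$. On each arc of its boundary, the outward flow is at least as large for $p$ as for $x$. So $f(p)$ carries more than $B$ out of $S$. This is impossible, because the net outflow is at most $B$ at $s$ and at most $0$ at every other node.

By (4), $p_s(t)\le\rho(d)$. The vector $y=(\rho(d)-\rho_0)_+$ satisfies $y_{ij}\in\partial c_{ij}(0)$ on every arc, so $f(y)=0$. Thus $F_i(y)=y_i$ for $i\ne s,d$. By isotonicity and induction, $p(t)\le y$. It follows from (2) that

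$$\int_0^\infty r(t)\,dt\le\alpha M_++E. \tag{5}$$

Let $t_1$ be the first time at which $r<B$. At that time some path from $s$ to $d$ carries flow in the direction of travel on each of its arcs. The price drop on each such arc is at least its length, so $p_s(t_1)\ge\rho_0(d)$. By (4), $p_i(t_1)\ge(\rho_0(d)-\rho(i))_+$. Then (2) gives

$$Bt_1\ge\alpha M_--E .$$

Since $T_\epsilon\ge t_1$, this proves the lower bound. By (5), $Bt_1+\epsilon(T_\epsilon-t_1)\le\alpha M_++E$. Inserting the lower bound on $t_1$ proves the upper bound.

Q.E.D.

There is thus a cutoff along any sequence of problems, with $B$ and $\alpha$ fixed, for which $M_+/M_-\to1$ and $E/M_-\to0$. The first condition asks that congestion have little effect on distances. This is the case on lattices, even with heterogeneous costs.

We use a basic fact of first passage percolation (see [3, Chapter 2]). Give the edges of $Z^k$ independent, identically distributed lengths in a compact subset of $(0,+\infty)$. Then there is a norm $\mu$ such that the distance between the lattice points nearest to $mx$ and $my$, divided by $m$, tends to $\mu(y-x)$ in probability. If all lengths equal $\lambda$, then $\mu=\lambda\|\cdot\|_1$.

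**THEOREM 3.2.** Let $N=\{0,\dots,m\}^k$, $k\ge2$, with one arc between adjacent nodes. Let the costs be independent and identically distributed in a finite family of even, real valued functions which satisfy the assumptions of Section 2 and $c'_+(0)>0$. Suppose that $s/m$ and $d/m$ have distinct limits, that $B,\alpha,D$ are fixed, that the periods lie in $[1/D,D]$, and that there are $o(n)$ cut arcs. Then, for each fixed $\epsilon\in(0,B)$,

$$T_\epsilon=(1+o(1))\,\frac\alpha B\sum_ih_i\big(\mu(d-s)-\mu(i-s)\big)_+$$

in probability as $m\to\infty$.

*Proof.* All error terms are in probability. Since lengths lie between two positive constants, a shortest path between points at distance $\delta m$ stays within $O(\delta m)$ of them. By subdivision, any fixed polygonal line in the unit cube, scaled by $m$, can be followed within $o(m)$ by a path of the network whose length is the $\mu$-length of the scaled line plus $o(m)$. In particular

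$$\rho_0(v)=\mu(v-s)+o(m).$$

This is uniform in $v$, because both sides are Lipschitz.

Normalize $c(0)=0$, and let $V_v(y)$ be the least cost of sending $y$ from $s$ to $v$. By convexity, $V_v(2B)\ge2B\rho_0(v)$.

Suppose that $v/m$ converges to a point other than $\lim s/m$. Choose $K$ polygonal lines between these two limits, disjoint except at their ends, with $\mu$-lengths within $1/K$ of the minimum. Send $3B/K$ along a path following each line. These paths share only $o(m)$ arcs. On an unshared arc the cost is at most $(3B/K)(c'_+(0)+\delta_K)$, where $\delta_K\to0$ as $K\to\infty$. Letting $m$ and then $K$ increase, we get

$$V_v(3B)\le3B\mu(v-s)+o(m).$$

This too is uniform in $v$. Indeed, optimal flows are at most $3B$ on each arc, so moving $v$ by one arc changes $V_v(3B)$ by $O(1)$.

An optimal price vector $x$ for the amount $2B$ gives a subgradient $x_s-x_v$ of $V_v$ at $2B$. Therefore

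$$\rho_0(v)\le\rho(v)\le\frac{V_v(3B)-V_v(2B)}{B}\le\mu(v-s)+o(m).$$

Both $M_-$ and $M_+$ now equal the sum in the statement up to $o(nm)$. That sum has order $nm$. Since $p_i^*\le\rho(d)=O(m)$, we have $E=o(nm)$. The result follows from (3).

Q.E.D.

## 4. THE STOPPING TIME ON RECTANGULAR GRIDS

### 4.1. Problems considered

The nodes are the pairs $i=(x,y)$ of integers with $0\le x<n_1$ and $0\le y<n_2$. We take $d=(0,0)$ and $s=(n_1-1,n_2-1)$. Adjacent nodes are joined by one arc, directed toward $d$. We put $|i|=x+y$, and $\|i\|$ denotes the Euclidean norm. In addition to the assumptions of Section 2, we suppose that:

(i) all arcs have the same cost $c$, which is finite on $[0,B)$;

(ii) with $\lambda=c'_+(0)$ and $\varphi(z)=\nabla c^*(\lambda+z)$, the ratio $\varphi(z)/z$ has a limit $\sigma>0$ as $z\downarrow0$;

(iii) $c,B,\alpha,D$ are fixed as $n\to\infty$, and $n_1/n_2$ and $\frac1n\sum h_i$ stay between positive constants;

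(iv) there are $O(\sqrt n)$ cut arcs.

Negative flows may be allowed or forbidden. The three costs tested in [7] satisfy (i) and (ii) with the inputs used there. We write

$$L=\ln n,\qquad T_*=\frac{\alpha\lambda}{B}\sum_ih_i|i|,\qquad W=\frac{\alpha L}{\pi\sigma}\sum_ih_i .$$

**THEOREM 4.1.** Under assumptions (i)–(iv), for every real $v$ and every choice of the delays,

$$r(T_*+vW)\longrightarrow B\min\{1,e^{-v}\}.$$

In particular, (1) holds for every fixed $\epsilon\in(0,B)$.

For example, the communication cost of [7] is $c(f)=(\frac1{1-f}+\frac12)f$ on $[0,1)$, with $B=1$ and $\alpha=2$. Here $\lambda=3/2$ and $\sigma=1/2$. On a square of side $m$, the number of sequential gradient iterations is

$$3m^3+\frac8\pi\,m^2\ln m\,\ln\frac1\epsilon+o(m^2\ln m).$$

For the quadratic cost $f^2$ with the same $B$ and $\alpha$, the first term disappears and the second is unchanged.

The proof uses the reduced prices $u_i=p_i-\lambda|i|$, for which $f_{ij}=\varphi(u_{ij})$ and $\varphi(0)=0$. We show that most reduced prices are close to a common level, and that this level determines the flow into $d$. We use repeatedly the identity

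$$\sum_{A}f_{ij}w_{ij}=Bw_s-\sum_ie_iw_i,\qquad\text{valid when }w_d=0. \tag{6}$$

For $0\le y<B$, let $\omega(y)=\sup_{z\ge0}z(y-\varphi(z))$. By (i), $\sup\varphi\ge B$, so $\omega(y)$ is finite. By (ii), $\omega(y)\sim y^2/(4\sigma)$ as $y\downarrow0$. We have

$$yz\le z\varphi(z)+\omega(y)\qquad\text{for all real }z. \tag{7}$$

We also note that, by comparison with an integral over a quarter disc,

$$\sum_{j\ne d}\|j\|^{-2}=\frac\pi4L+O(1). \tag{8}$$

### 4.2. The shape of the prices

We identify the node $(x,y)$ with the square $[x,x+1]\times[y,y+1]$. A generic broken line along which both coordinates decrease then determines a directed path. For a random path, $g_{ij}$ denotes the probability that it uses the arc $(i,j)$.

**LEMMA 4.2.** For all $t$ and all $z\ge0$, the set $\{i:u_i(t)>z\}$ is empty, or else it is connected and contains $s$. Moreover $p_i^*\le\lambda|i|+O(L)$ and $E=O(n)$.

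*Proof.* The set is initially empty and can only grow. The prices $\lambda|j|+z$ produce no flow. By isotonicity, a node $i\ne s$ can therefore enter the set only by reading a reduced price greater than $z$ at a neighbor. That neighbor is already in the set. This proves the first assertion. It also shows that $u_i\le\max\{u_s,0\}$, so it remains to bound $u_s^*=p_s^*-\lambda|s|$.

Choose $Z$ uniformly on the segment from $(n_1,0)$ to $(0,n_2)$. Follow the broken line from $(n_1,n_2)$ through $Z$ to the origin. The directions of its two segments have bounded densities. Hence $g_{ij}=O(1/(1+l))$, where $l$ is the distance from the arc to the nearer of $s$ and $d$. It follows that $\sum g_{ij}^2=O(L)$.

We claim that $g_{ij}\le1-\delta$ for a constant $\delta>0$. This is clear when $l$ exceeds a large constant $K$. When $Z$ is within a small fixed fraction of either end of its segment, the first and last $K+1$ steps follow the sides of the rectangle. The two ends give different sides. So each remaining arc is avoided with probability bounded below.

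Choose $B'>B$ with $B'(1-\delta)<B$. By (7), and by (6) at $p^*$,

$$B'u_s^*=\sum_AB'g_{ij}u^*_{ij}\le Bu_s^*+\sum_A\omega(B'g_{ij})=Bu_s^*+O(L).$$

Thus $u_s^*\le O(L)$. All optimal prices are then $O(\sqrt n)$, and (iv) gives $E=O(n)$.

Q.E.D.

Let $\Omega$ be the set of nodes with $x\le n_1/3$ and $y\le n_2/3$. The level of the prices is

$$U(t)=\max_{i\in\Omega}u_i(t).$$

It is nondecreasing, and it is nonnegative because $d\in\Omega$.

**LEMMA 4.3.** Uniformly over the times at which $U>0$,

$$\sum_{i\in N}|u_i-U|=O(n\sqrt L). \tag{9}$$

*Proof.* Apply (6) with $w=p$. Every term on the left is nonnegative, so

$$\sum_{u_{ij}>0}\varphi(u_{ij})(\lambda+u_{ij})\le Bp_s=O(\lambda\sqrt n+L).$$

For $z>0$, $\varphi(z)$ is at least a constant times $\min\{z,1\}$. If $\lambda>0$, we obtain $\sum(u_{ij})_+=O(\sqrt n)$. If $\lambda=0$, we obtain $\sum\min\{(u_{ij})_+^2,(u_{ij})_+\}=O(L)$, and we apply the Cauchy–Schwarz inequality. In both cases,

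$$\sum_A(u_{ij})_+=O(\sqrt{nL}). \tag{10}$$

Let $R_y$ and $C_x$ be the sums of $(u_{ij})_+$ over row $y$ and column $x$. A directed move along that row or column lowers $u$ by at most $R_y$ or $C_x$, respectively. From $i=(x,y)$ we can reach $\Omega$ along row $y$ and then column $\lfloor x/3\rfloor$. Hence

$$u_i\le U+R_y+C_{\lfloor x/3\rfloor}.$$

By Lemma 4.2, applied with $z$ just below $U$, some path from $s$ to $\Omega$ has $u\ge U$ at all its nodes. Let $i\notin\Omega$. The rectangle $\{x'\ge x,\ y'\ge y\}$ contains $s$ and misses $\Omega$. The path must leave it from a node of row $y$ or column $x$, and $i$ can be reached from that node by a directed move. Hence

$$u_i\ge U-R_y-C_x .$$

If $i\in\Omega$, we apply this to $(x,n_2-1-y)\notin\Omega$ and move down column $x$. This gives $u_i\ge U-R_{n_2-1-y}-2C_x$.

When we sum over $i$, each $R_y$ and $C_x$ appears $O(\sqrt n)$ times. Thus (9) follows from (10).

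Q.E.D.

### 4.3. The flow reaching the destination

We put $\theta(t)=B-r(t)$ and $\zeta(t)=\pi\sigma U(t)/L$.

**LEMMA 4.4.** Uniformly in $t$, we have $\theta(t)\le\zeta(t)+o(1)$.

*Proof.* Suppose that $\theta>0$. Decompose $f$ into paths and cycles which follow the direction of the flow, and retain the paths from $s$ to $d$. They form a flow $f'$ of value $\theta$, with $f'_{ij}$ between $0$ and $f_{ij}$.

Along each retained path, $u$ decreases to $u_d=0$. Its total drop on arcs inside $\Omega$ is therefore at most $U$. Hence

$$\sum_{i,j\in\Omega}f'_{ij}u_{ij}\le\theta U. \tag{11}$$

Let $\Xi=\ln(\min\{n_1,n_2\}/4)=L/2+O(1)$, and let $\xi_i=\min\{\ln(1+\|i\|),\Xi\}$. The differences $\xi_{ij}$ are nonnegative, and they vanish unless both ends lie in $\Omega$. Before truncation, the differences on the two arcs entering $j=(x,y)\ne d$ are

$$x\|j\|^{-2}+O(\|j\|^{-2})\qquad\text{and}\qquad y\|j\|^{-2}+O(\|j\|^{-2}). \tag{12}$$

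By (8), $\sum\xi_{ij}^2\le\pi L/4+O(1)$.

For $a\ge0$, put $\chi(a)=\max_{0\le z\le a}\varphi(z)(a-z)$. Then $\chi(a)\sim\sigma a^2/4$ as $a\downarrow0$, and

$$f'_{ij}a\le f'_{ij}u_{ij}+\chi(a).$$

Indeed, either $f'_{ij}\le0\le f'_{ij}u_{ij}$, or $0<f'_{ij}\le\varphi(u_{ij})$.

We take $a=\kappa\xi_{ij}$ with $\kappa=4\theta/(\pi\sigma)$, and sum over the arcs inside $\Omega$. For each $\delta>0$, only a bounded number of the $\xi_{ij}$ exceed $\delta$. Using (11) and $\sum f'_{ij}\xi_{ij}=\theta\Xi$, we get

$$\kappa\theta\,\frac L2\le\theta U+\frac{\sigma\kappa^2}{4}\cdot\frac{\pi L}{4}+o(L).$$

This is $\theta^2\le\theta\zeta+o(1)$, which implies the assertion.

Q.E.D.

The opposite inequality could fail while much of the excess is concentrated near $d$. Theorem 2.2 shows that such a concentration cannot last.

**LEMMA 4.5.** Uniformly in $t$, we have $\theta(t+nL^{3/4})\ge\min\{\zeta(t),B\}-o(1)$.

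*Proof.* Fix $\delta\in(0,B/2)$; the constants below may depend on it. We may suppose that $\zeta(t)\ge2\delta$. Put

$$\eta=\min\{\zeta(t),B\}-\delta,\qquad z=\frac{\eta L}{\pi\sigma},\qquad S=\{i\ne d:u_i(t)<z\}.$$

Since $U(t)-z\ge\delta L/(\pi\sigma)$, (9) gives $|S|=O(n/\sqrt L)$. By Lemma 4.2 and (9),

$$\sum_{i\in S}\big(p_i^*-p_i(t)\big)\le O(L)|S|+\sum_{i\in N}|u_i(t)-U(t)|=O(n\sqrt L).$$

By (2), $\int_t^\infty\sum_Se_i=O(n\sqrt L)$. So there is a time $t'\in[t,t+nL^{3/4}]$ at which $\sum_Se_i=o(1)$.

Let $w_i$ be the projection of $u_i(t')$ on $[0,z]$. Then $w_d=0$, and $w_i=z$ outside $S\cup\{d\}$. In particular $w_s=z$, since $u_s\ge U$. Each $w_{ij}$ lies between $0$ and $u_{ij}(t')$. Hence (6), at time $t'$, gives

$$\sum_Aw_{ij}\varphi(w_{ij})\le\sum_Af_{ij}w_{ij}\le z\big(\theta(t')+o(1)\big). \tag{13}$$

Choose a point uniformly in the quarter disc of radius $\min\{n_1,n_2\}$, and join it to the origin by a segment. The resulting path starts in $S\cup\{d\}$ with probability $o(1)$. Thus

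$$\sum_Ag_{ij}w_{ij}=z(1-o(1)).$$

Moreover, $g_{ij}$ is at most $2/\pi$ times the angle subtended at the origin by the common side of the squares $i$ and $j$. These angles are at most $\pi/4$, and they also have the form (12). By (8),

$$g_{ij}\le\tfrac12,\qquad g_{ij}=O\Big(\frac1{1+\|j\|}\Big),\qquad\sum_Ag_{ij}^2\le\frac L\pi+O(1).$$

It follows that $2\eta g_{ij}\le B-\delta$, and that

$$\sum_A\omega(2\eta g_{ij})\le\frac{\eta^2L}{\pi\sigma}+o(L)=\eta z+o(L).$$

We apply (7) to $2\eta g_{ij}$ and $w_{ij}$, sum over the arcs, and use (13):

$$2\eta z\le z\theta(t')+\eta z+o(L).$$

Thus $\theta(t')\ge\eta-o(1)$. Since $\theta$ is nondecreasing and $\delta$ is arbitrary, the lemma follows.

Q.E.D.

### 4.4. Proof of Theorem 4.1

Let $t_0$ be the first time at which $U>0$. Before $t_0$ the neighbors of $d$ have $u_i\le0$, so $r=B$. In particular $t_0$ is finite. For $t\ge t_0$, (2) and (9) give

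$$\int_0^tr(\tau)\,d\tau=BT_*+W\zeta(t)+O(n\sqrt L). \tag{14}$$

By Lemma 2.1, $U(t_0)\le B/\alpha$, so $W\zeta(t_0)=O(n)$. Since $W$ has order $nL$, (14) at $t_0$ gives

$$t_0=T_*+O(n\sqrt L)=T_*+o(W).$$

For $v\ge0$ define $Y(v)=W^{-1}\int_{t_0}^{t_0+vW}r(\tau)\,d\tau$. This function is $B$-Lipschitz. By (14), $\zeta(t_0+vW)=Y(v)+o(1)$. Since $nL^{3/4}=o(W)$, Lemmas 4.4 and 4.5 yield, uniformly in $v\ge0$,

$$\theta(t_0+vW)=\min\{Y(v),B\}+o(1).$$

When $vW<nL^{3/4}$, the lower bound here holds simply because $Y(v)=o(1)$. Therefore

$$r(t_0+vW)=(B-Y(v))_++o(1).$$

The left side equals $Y'(v)$ almost everywhere, and $Y(0)=0$. By Gronwall's inequality, $Y(v)\to B(1-e^{-v})$ uniformly on bounded intervals. Hence $r(t_0+vW)\to Be^{-v}$ in the same sense.

This proves the limit for the extreme runs, and Lemma 2.1 extends it to all runs. The deficit of an extreme run is monotone, and its limit crosses $\epsilon$ only at $v=\ln(B/\epsilon)$. This gives (1).

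Q.E.D.

## 5. SPEEDUPS AND LOAD ASSIGNMENT

Consider a fixed number $P\ge2$ of identical processors. We take the duration of a sequential gradient iteration as the unit of time. If block $l$ holds the fraction $a_l$ of the nodes of $N-\{d\}$, its period is $a_l$. Let $m_l$ be its fraction of the sum $\sum|i|$.

The *efficiency* is $K_\epsilon/(PT_\epsilon)$, where $K_\epsilon$ is the number of sequential gradient iterations. Suppose that $n_2/n_1\to\nu$. Let $X=X_1+\nu X_2$, where $X_1$ and $X_2$ are independent and uniform on $[0,1]$.

**THEOREM 5.1.** Let assumptions (i)–(iv) hold, and fix $\epsilon\in(0,B)$.

1) If $\lambda=0$, the efficiency is $1/(P\sum a_l^2)+o(1)$. Balanced loads are asymptotically optimal, with efficiency tending to one.

2) If $\lambda>0$, the efficiency is $1/(P\sum a_lm_l)+o(1)$. Balanced loads again give the limit one. The largest limiting efficiency $\mathcal E_P$ among partitions satisfying (iv) is attained by diagonal bands whose sizes are nondecreasing from the source to the destination. It satisfies

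$$1<\mathcal E_P\le\mathcal E_\infty:=\frac{\mathbf E X}{(\mathbf E\sqrt X)^2},\qquad\lim_{P\to\infty}\mathcal E_P=\mathcal E_\infty .$$

*Proof.* Both expressions for the efficiency follow from (1), applied to the parallel run and to a single block of period one. Part 1 then follows from $\sum a_l^2\ge1/P$.

Let $\lambda>0$. For given block sizes, $\sum h_i|i|$ is least when the shortest periods go to the nodes with the largest $|i|$. Order the nodes by $|i|$, breaking ties by $x$. The best blocks are then consecutive intervals in this order. These diagonal bands have $O(\sqrt n)$ cut arcs.

Let $Q$ be the quantile function of $X$, which is the limit in law of $|i|/n_1$. It is continuous and strictly increasing. Passing to the limit, we obtain $\mathcal E_P=\mathbf EX/(PJ_P)$, where

$$J_P=\min\sum_{l=1}^P|I_l|\int_{I_l}Q .$$

The minimum is over partitions of $[0,1]$ into consecutive intervals.

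Equal intervals give the value $\mathbf EX/P$. Moving their first division point to the right by $\delta$ changes this value by

$$\delta\Big(\int_{I_1}Q-\int_{I_2}Q\Big)+o(\delta),$$

which is negative for small $\delta>0$. Hence $\mathcal E_P>1$.

Two applications of the Cauchy–Schwarz inequality give

$$\sum_l|I_l|\int_{I_l}Q\ \ge\ \sum_l\Big(\int_{I_l}\sqrt Q\Big)^2\ \ge\ \frac{(\mathbf E\sqrt X)^2}{P}.$$

Thus $\mathcal E_P\le\mathcal E_\infty$.

Finally, choose intervals on which the integrals of $\sqrt Q$ are equal, so that the second inequality is an equality. The ratios $|I_l|\int_{I_l}Q\big/(\int_{I_l}\sqrt Q)^2$ are bounded, because $Q(x)$ is a multiple of $\sqrt x$ near zero. As $P\to\infty$ they tend to one, uniformly over the intervals contained in $[\delta,1]$. The other intervals form a limiting proportion which vanishes with $\delta$. Hence $\mathcal E_P\to\mathcal E_\infty$.

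Q.E.D.

Explicitly,

$$\mathbf EX=\frac{1+\nu}2,\qquad \mathbf E\sqrt X=\frac4{15\nu}\Big((1+\nu)^{5/2}-1-\nu^{5/2}\Big).$$

So $\mathcal E_\infty\approx1.052$ for a square, and $\mathcal E_\infty\to9/8$ as $\nu\to0$. The excess over one is measured against the sequential gradient iteration. It comes from updating more often the prices that have further to rise, which a sequential method could imitate.

A synchronous implementation has efficiency at most $1/(P\max a_l)$. Asynchronism thus replaces the largest load by a weighted mean of the loads.

Take loads of nine and six nodes, and suppose that the heavy blocks hold three fifths of $\sum|i|$. Compared with balanced loads, the formulas give losses of about 4% for the asynchronous algorithm and 17% for the synchronous one. In Tables 5 and 6 of [7], the sixteen-processor speedups at the unbalanced size fall short of the average at the two neighboring sizes by about 3% and 13%. Those networks are far too small for our theorems to apply, so this agreement is only an indication.

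## 6. CONCLUSIONS

For one source, constant processor speeds, and bounded delays, we have bounded the stopping time of the asynchronous gradient algorithm on every network. We have found its leading term on the random lattices of Theorem 3.2, and its full limiting profile on the grids of Section 4.1.

On those grids, the marginal cost at zero flow separates two behaviors. When it vanishes, every digit of accuracy costs the same to leading order, and balanced loads are best. When it is positive, almost all the time is spent before any traffic arrives, and a deliberately unbalanced partition is faster. We have not determined the corresponding laws for several sources, for narrow strips, or for relaxation methods.

## References

[1] D. Aldous, "Markov chains with almost exponential hitting times", *Stochastic Process. Appl.*, 13 (1982), 305-310.

[2] G. Aronsson, L. C. Evans, and Y. Wu, "Fast/slow diffusion and growing sandpiles", *J. Differential Equations*, 131 (1996), 304-335.

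[3] A. Auffinger, M. Damron, and J. Hanson, *50 Years of First-Passage Percolation*, (American Mathematical Society, Providence, 2017).

[4] D. P. Bertsekas and D. El Baz, "Distributed asynchronous relaxation methods for convex network flow problems", *SIAM J. Control Optim.*, 25 (1987), 74-85.

[5] D. P. Bertsekas and J. N. Tsitsiklis, "Some aspects of parallel and distributed iterative algorithms: a survey", *Automatica*, 27 (1991), 3-21.

[6] P. Diaconis, "The cutoff phenomenon in finite Markov chains", *Proc. Natl. Acad. Sci. USA*, 93 (1996), 1659-1664.

[7] D. El Baz, "Asynchronous gradient algorithms for a class of convex separable network flow problems", *Comput. Optim. Appl.*, 5 (1996), 187-205.

[8] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization", arXiv:2106.03585 (2021).

[9] L. Kleinrock, *Communication Nets: Stochastic Message Flow and Delay*, (McGraw-Hill, New York, 1964).

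[10] J. D. C. Little, "A proof for the queuing formula: L = λW", *Operations Research*, 9 (1961), 383-387.

[11] Z.-Q. Luo and P. Tseng, "On the convergence rate of dual ascent methods for linearly constrained convex minimization", *Math. Oper. Res.*, 18 (1993), 846-867.

[12] R. Lyons and Y. Peres, *Probability on Trees and Networks*, (Cambridge University Press, New York, 2016).

[13] C. Paquette, B. van Merriënboer, E. Paquette, and F. Pedregosa, "Halting time is predictable for large models: a universality property and average-case analysis", *Found. Comput. Math.*, 23 (2023), 597-673.

[14] L. Prigozhin, "Variational model of sandpile growth", *European J. Appl. Math.*, 7 (1996), 225-235.

[15] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, "Partially asynchronous, parallel algorithms for network flow and other problems", *SIAM J. Control Optim.*, 28 (1990), 678-710.

[16] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous coordinate update algorithm", arXiv:2305.08535 (2023).
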